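\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\RND}{\mathrm{rnd}}
\newcommand{\AVG}{\mathrm{avg}}

\title{Learning Minimax Estimators at Rate $1/T$ via a Random Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of minimax estimators and least favorable priors from optimization subroutines. Gupta, Suggala, Prasad, Netrapalli and Ravikumar showed that $T$ rounds of play between a perturbed worst-case risk oracle and a Bayes estimator oracle solve a statistical game to accuracy $O(T^{-1/2})$. We add one random quadratic term to the perturbation and keep the learning rate constant. For smooth, strongly convex losses and $d$-dimensional models with bounded Fisher information, the error falls to $O((d+\log T)/T)$, although the risk need not be concave in the parameter. Under squared error the new term is the risk of a constant estimator, so the same two oracles suffice. If the oracles also accept a linear perturbation of the loss, a second algorithm attains error $O(1/T)$ for smooth non-convex losses. We show that the exponent of the first algorithm is optimal under the condition used in its analysis, and that it is out of reach under a Lipschitz condition alone. As applications, we obtain quadratically faster convergence for the finite Gaussian sequence model and for linear regression.
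\end{abstract}

\section{Introduction}
A minimax estimator has the smallest possible worst-case risk. Few are known in closed form, so it is natural to compute them. This means solving a zero-sum game in which the statistician picks an estimator $\delta$, nature picks a parameter $\theta\in\Theta\subset\R^d$, and the payoff is the risk $R(\delta,\theta)$. Two features make this game hard. The statistician's strategies form an infinite-dimensional space, and the payoff is rarely concave in nature's strategy.

\paragraph{Oracle-Based Algorithms.}
Gupta et al.~\cite{gupta} reduced the game to two subroutines. One maximizes a sum of risk functions plus a linear term, and the other returns a Bayes estimator. Nature runs Follow the Perturbed Leader (FTPL), whose regret for non-convex losses was bounded in~\cite{agh,sn1}, and the statistician best responds. Their main theorem gives an equilibrium with error $O(T^{-1/2})$ after $T$ rounds. To our knowledge, no better exponent has been obtained for these subroutines, even under squared error. Later methods based on Hedge~\cite{hedge} and on stochastic mirror ascent~\cite{mz} use other subroutines and have the same exponent.

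\paragraph{Faster Rates in Other Settings.}
The rate $1/T$ is known when one can keep an explicit weight on every strategy. Examples are the Blahut--Arimoto algorithm~\cite{arimoto,blahut}, area-convex methods~\cite{sherman,bsw}, and a recent solver for packing and covering programs~\cite{dk}. Applied to a discretized statistical game, methods of this kind take sums over a grid of size exponential in $d$. An optimization oracle does not provide such sums. Among oracle-based methods, optimistic FTPL reaches error $1/T$ in $T$ rounds for smooth games in which both players are finite-dimensional~\cite{sn2}. FTPL can also exploit curvature of a player's payoff in that player's own variable~\cite{cpt}. Statistical games in general have neither property.

\paragraph{This Work.}
We obtain the rate $1/T$ from optimization oracles. Our main tool is a \emph{random ridge}: a random multiple of $\|\theta\|^2$ added to nature's perturbation. With this term, the second-order error of FTPL is bounded by an average under nature's current prior, instead of a supremum over $\Theta$. That average is the quantity a Bayes estimator controls.

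Theorem~\ref{thm:main} turns this into a bound that adapts to the curvature of the loss. For smooth, strongly convex losses and models with bounded Fisher information it gives error $O((d+\log T)/T)$. Under squared error it needs only the oracles of~\cite{gupta}. Under the Lipschitz hypothesis of~\cite{gupta} alone, it recovers their rate up to a logarithm. Theorem~\ref{thm:nonconvex} removes convexity and keeps the rate $1/T$, at the price of perturbing the loss in both oracles. Some such price is necessary: without curvature, no mixture of $T$ deterministic estimators beats $T^{-1/2}$ in general.

\paragraph{Outline.}
Section~\ref{sec:bg} fixes notation and recalls the earlier bound. Sections~\ref{sec:curved} and~\ref{sec:nonconvex} present the two algorithms. Section~\ref{sec:lower} gives lower bounds, Section~\ref{sec:apps} treats two classical problems, and Section~\ref{sec:disc} lists open questions. Proofs are in the Appendix.

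\section{Background and Problem Setup}\label{sec:bg}
In this section we define the games we study and review the use of FTPL for solving them.

\subsection{Minimax Estimation and Statistical Games}
The parameter set $\Theta\subset\R^d$ and the action set $\A\subset\R^k$ are compact, and their elements have Euclidean norm $\|\cdot\|$ at most $B$. The case $\A=\Theta$ is the setting of~\cite{gupta}. The full sample $X$ has a jointly measurable density $p_\theta(x)$ with respect to a $\sigma$-finite measure $\nu$. The loss $M(a,\theta)$ is bounded and measurable. A deterministic estimator is a measurable map $\delta$ from samples to $\A$, and $\mathcal D$ is the set of such maps. The risk is $R(\delta,\theta)=\E_\theta M(\delta(X),\theta)$, averaged over any internal randomness of $\delta$. We assume that all risks are continuous in $\theta$.

For a prior $P$ we write $\ip{P}{f}=\int f\,dP$ and $R(\delta,P)=\ip{P}{R(\delta,\cdot)}$. The Bayes risk is $r(P)=\inf_{\delta\in\mathcal D}R(\delta,P)$. The minimax risk over randomized estimators is $R^*$.

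\paragraph{Nash Equilibrium.}
We measure progress by the duality gap
\[
\gap(\delta,P)=\sup_{\theta\in\Theta}R(\delta,\theta)-r(P).
\]
Both $R(\delta,P)$ and $R^*$ lie between the two terms. So if the gap is at most $\epsilon$, then $(\delta,P)$ is an $\epsilon$-approximate mixed Nash equilibrium (NE) in the sense of~\cite{gupta}. Also, $\delta$ is minimax and $P$ is least favorable, each up to $\epsilon$.

\paragraph{Smoothness.}
Our fast rates use the following regularity condition.
\begin{defn}[Smooth Game]
A game is $(J,G,H)$-smooth if $M$ is continuous and, for all $\theta,\theta'\in\Theta$,
\begin{itemize}
\item $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}\le J\|\theta-\theta'\|$;
\item $M(\cdot,\theta)$ is $G$-Lipschitz;
\item $M(\cdot,\theta)-M(\cdot,\theta')$ is $H\|\theta-\theta'\|$-Lipschitz.
\end{itemize}
We take $G,H>0$ and write $S=GJ+H$.
\end{defn}
Consider $n$ samples from a regular model on a convex set, with Fisher information of operator norm at most $I$. The first condition then holds with $J=\sqrt{nI}/2$. Squared error satisfies the other two with $G=4B$ and $H=2$.

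\subsection{Online Learning}
In round $t$ of FTPL, nature draws a random vector $\sigma$ and maximizes $\sum_{i<t}R(\delta_i,\theta)+\ip{\sigma}{\theta}$. The law of the maximizer is the prior $P_t$. In the algorithm of~\cite{gupta}, $\sigma$ has independent exponential coordinates and $\delta_t$ is a Bayes estimator for $P_t$. Suppose every risk function is $L$-Lipschitz in the $\ell_1$ norm, and treat the $\ell_\infty$ diameter $D$ of $\Theta$ as a constant. Then Theorem~3.1 and Corollary~3.2 of~\cite{gupta} bound the gap of the averaged play by
\begin{equation}\label{eq:old}
O\big(d^{3/2}LT^{-1/2}+\alpha+\alpha'+\beta d^{3/2}LT^{1/2}\big),
\end{equation}
where $\alpha,\beta,\alpha'$ are the oracle errors defined below. As in that work, $T$ counts rounds, and each round uses the full law of the perturbed maximizer.

\section{Minimax Estimation with Curved Losses}\label{sec:curved}
In this section we modify nature's perturbation and leave the statistician's best response unchanged. We begin with the two subroutines.

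\begin{defn}[Maximization Oracle]
Given estimators $\{\delta_i\}$, a vector $\sigma\in\R^d$ and a weight $w\ge0$, the oracle $\mathcal O^{\max}_{\alpha,\beta}$ returns a point of $\Theta$ that maximizes
\begin{equation}\label{eq:oracle}
\sum_iR(\delta_i,\theta)+\ip{\sigma}{\theta}+w\|\theta\|^2
\end{equation}
up to an additive error $\alpha+\beta\|\sigma\|_1$. Its output is measurable in $(\sigma,w)$.
\end{defn}
\begin{defn}[Minimization Oracle]
Given a prior $P$, the oracle $\mathcal O^{\min}_{\alpha'}$ returns $\delta\in\mathcal D$ with $R(\delta,P)\le r(P)+\alpha'$.
\end{defn}

For $w=0$ these are the oracles of~\cite{gupta}. Under squared error with $0\in\A$, the function $\|\theta\|^2$ is the risk of the constant estimator $0$. In that case~\eqref{eq:oracle} only appends one estimator, with a non-negative weight, to the list. After division by the total weight, it is the risk of a single randomized estimator plus a linear term. For other losses, \eqref{eq:oracle} is their objective for the parameter $(\theta,\|\theta\|^2)\in\R^{d+1}$.

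Next we state the condition that determines the rate.
\begin{defn}[Controlled Function]
Let $v:\Theta\to[0,\infty)$ be continuous. A function $h$ is $(\Lambda,v)$-controlled if, for all $\theta,\theta'\in\Theta$,
\[
|h(\theta)-h(\theta')|\le\Lambda\|\theta-\theta'\|\big(\sqrt{v(\theta)}+\sqrt{v(\theta')}\big).
\]
\end{defn}
\begin{defn}[Bernstein Game]
Let $\Lambda>0$ and $\zeta\ge0$. A game is $(\Lambda,\zeta)$-Bernstein if for all $\delta,\delta'\in\mathcal D$ there is a continuous $v\ge0$ with two properties. First, $R(\delta,\cdot)-R(\delta',\cdot)$ and $v$ are both $(\Lambda,v)$-controlled. Second, every prior $P$ satisfies
\begin{equation}\label{eq:bern}
\ip{P}{v}\le\tfrac12R(\delta,P)+\tfrac12R(\delta',P)-r(P)+\zeta.
\end{equation}
\end{defn}
The first definition says that $\Lambda\sqrt v$ is a gradient of $h$ in the sense of Haj{\l}asz~\cite{hajlasz}. The second is modeled on the Bernstein condition of statistical learning~\cite{bm,vanerven}. It says that two nearly Bayes estimators have similar risk functions where the prior puts its mass.

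Algorithm~\ref{alg:one} draws $\xi=(\sigma,\lambda)\in\R^d\times\R$ from the density
\begin{equation}\label{eq:noise}
q(\xi)\propto e^{-\eta\|\xi\|},\qquad \eta=\frac1{12B\Lambda^2}.
\end{equation}
The coordinate $\lambda$ sets the ridge. We shift and clip it only to keep the weight $w$ non-negative.

\begin{algorithm}[ht]
\caption{FTPL with a random ridge}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $\Lambda$ and the two oracles. Set $\lambda_0=2(d+1+\log T)/\eta$.
\For{$t=1,\dots,T+1$}
\State Let $P_t$ be the law of $\mathcal O^{\max}_{\alpha,\beta}\big(\{\delta_i\}_{i<t},\,\sigma,\,(\lambda+\lambda_0)_+/(2B)\big)$ for $(\sigma,\lambda)\sim q$.
\State If $t\le T$, let $\delta_t=\mathcal O^{\min}_{\alpha'}(P_t)$.
\EndFor
\State \textbf{Output:} the uniform mixture $\delta_\RND$ of $\delta_1,\dots,\delta_T$, and $P_\AVG=\frac1T\sum_{t=2}^{T+1}P_t$.
\end{algorithmic}
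\end{algorithm}

\begin{theorem}[Fast Approximate NE]\label{thm:main}
For every $(\Lambda,\zeta)$-Bernstein game and every $T\ge2$, the output of Algorithm~\ref{alg:one} satisfies
\[
\gap(\delta_\RND,P_\AVG)\le\frac{(26d+12\log T+86)B^2\Lambda^2}{T}+2\zeta+2\alpha'+(1+6\log T)\gamma,
\]
where $\gamma=\alpha+\beta\sqrt d\,\lambda_0$.
\end{theorem}

Curvature of the loss in the action implies the hypothesis. No concavity in $\theta$ is needed.

\begin{proposition}\label{prop:curved}
Consider a $(J,G,H)$-smooth game with $\A$ convex. Suppose $0<m\le G/(2B)$ and
\[
\tfrac12M(a,\theta)+\tfrac12M(a',\theta)-M\big(\tfrac{a+a'}2,\theta\big)\ge m\|a-a'\|^2-\zeta
\]
for all $a,a',\theta$. Then the game is $(S/\sqrt m,\zeta)$-Bernstein.
\end{proposition}

Strongly convex losses have $\zeta=0$. Squared error has $m=1/4$, and hence $\Lambda=8BJ+4$. Together with Jensen's inequality, this gives the following.

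\begin{corollary}[Squared Error]\label{cor:sq}
Consider a smooth game with $M(a,\theta)=\|a-\theta\|^2$, where $\A$ is convex and contains $0$. With exact oracles, Algorithm~\ref{alg:one} has gap
\[
O\left(\frac{(d+\log T)\,B^2(1+BJ)^2}{T}\right).
\]
The same bound holds for the deterministic estimator $\delta_\AVG=\frac1T\sum_t\delta_t$.
\end{corollary}

\begin{remark}[The Lipschitz Case]
Under the hypothesis behind~\eqref{eq:old}, the choice $v\equiv\zeta$ shows that the game is $(L\sqrt{d/\zeta},\zeta)$-Bernstein for every $\zeta>0$. After a translation, $B\le\sqrt dD$. With the best $\zeta$ and exact oracles, Theorem~\ref{thm:main} gives $O(dDL\sqrt{(d+\log T)/T})$. This is the leading term of~\eqref{eq:old} up to the logarithm.
\end{remark}

\begin{remark}[Intermediate Rates]
Take a smooth game with convex $\A$ and $M(a,\theta)=\|a-\theta\|^\ell$, where $\ell>2$. By Clarkson's inequality, the midpoint gap is at least $2^{-\ell}\|a-a'\|^\ell$. So Proposition~\ref{prop:curved} applies with $m=2^{-\ell}u^{\ell-2}$ and $\zeta=2^{-\ell}u^\ell$ for all small $u>0$. Optimizing $u$ gives the rate $T^{-\ell/(2\ell-2)}$ up to logarithms, which beats $T^{-1/2}$ for every $\ell$.
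\end{remark}

\begin{remark}[Role of the Ridge]
On $\Theta=\{-1,0,1\}$, a linear perturbation can give the point $0$ zero mass in one round and mass of order $\eta$ in the next. A Bayes estimator ignores a point of zero mass, so it cannot anticipate this change. The ridge lifts $\Theta$ to a paraboloid, where every point is exposed by some linear functional. Lifting to a sphere was used by Neel et al.~\cite{neel} to obtain differential privacy on discrete domains. A related translation argument gives small-loss bounds for finite sets of experts~\cite{wang}. Our Lemma~\ref{lem:key} is a second-order inequality that needs no separation between the points of $\Theta$.
\end{remark}

\section{Minimax Estimation with Non-Convex Losses}\label{sec:nonconvex}
In this section we allow any smooth loss. A Bayes estimator can now jump when the prior changes slightly, so we perturb the statistician as well. Let $z\sim\mathcal N(0,s^2I_k)$ be independent of the data, and set
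\[
s=Gk^{-1/4},\qquad Q=k^{3/4}GB,\qquad \Lambda=12S\sqrt Q/G.
\]
The estimator in round $t$ is a randomized estimator $\delta_t(X,z)$. We write
\[
f_t(\theta)=R(\delta_t,\theta),\qquad \Omega_t(\theta)=\E_\theta\ip{z}{\delta_t(X,z)},
\]
where both expectations are over $X$ and $z$. Thus $f_t-\Omega_t$ is the risk of $\delta_t$ under the perturbed loss $M(a,\theta)-\ip za$.

\begin{algorithm}[ht]
\caption{Optimistic FTPL for smooth statistical games}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$ and $(J,G,H)$. Let $\delta_0$ be a constant estimator.
\For{$t=1,\dots,T$}
\State For $(\sigma,\lambda)$ drawn from~\eqref{eq:noise}, let $P_t$ be the law of the maximizer of
\[
\sum_{i=1}^{t-1}f_i(\theta)+f_{t-1}(\theta)-\Omega_{t-1}(\theta)+\ip\sigma\theta+\frac{\lambda}{2B}\|\theta\|^2.
\]
\State For each $z$, let $\delta_t(\cdot,z)$ minimize over $\delta\in\mathcal D$
\[
\sum_{i=1}^tR(\delta,P_i)+\E_{\theta\sim P_t}\E_\theta\ip{z}{\delta(X)}.
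\]
\EndFor
\State \textbf{Output:} the uniform mixture $\delta_\RND$ of $\delta_1,\dots,\delta_T$, and $P_\AVG=\frac1T\sum_{t=1}^TP_t$.
\end{algorithmic}
\end{algorithm}

Like an ordinary Bayes problem, the minimization is solved one observation at a time. Put $m_t(x)=\int p_\theta(x)\,dP_t$ and $C_t(x,a)=\sum_{i\le t}\int M(a,\theta)p_\theta(x)\,dP_i$. We take a measurable selection~\cite{bp}
\begin{equation}\label{eq:pointwise}
\delta_t(x,z)\in\operatorname*{argmin}_{a\in\A}\big\{C_t(x,a)+m_t(x)\ip za\big\}.
\end{equation}
Counting $f_{t-1}$ twice is the optimistic step of~\cite{rs,sn2}. Scaling one player's regularizer by the other's current weights, here $m_t(x)$, is the idea behind Sherman's area convexity~\cite{sherman}. The random ridge lets us carry out this idea with perturbed optimization alone.

\begin{theorem}[Non-Convex Losses]\label{thm:nonconvex}
For every $(J,G,H)$-smooth game, Algorithm~\ref{alg:two} with exact optimization satisfies
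\[
\gap(\delta_\RND,P_\AVG)\le\frac{14(d+1)B^2\Lambda^2+8Q}{T}
=O\left(\frac{k^{3/4}}T\Big(GB+\frac{dB^3S^2}G\Big)\right).
\]
\end{theorem}

The bound does not depend on the size of the sample space. Smoothness can be dropped if the oracles accept perturbations that are linear in the binary digits of their arguments.

\begin{corollary}[Lipschitz Games]\label{cor:bits}
Let $0\le M\le1$, and let $\Theta,\A\subset\R^d$ have $\ell_\infty$ diameter at most $D$. Suppose every risk function and every $M(\cdot,\theta)$ is $L$-Lipschitz in the $\ell_1$ norm. Take $1/(LT)$-nets of $\Theta$ and $\A$ in that norm, and label their points by distinct strings in $\{\pm1\}^N$, where $N=O(d\log(2+dDLT))$. Then Algorithm~\ref{alg:two}, run on the labels, has gap $O(N^{13/4}/T)$ in the original game.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
We first show that the exponent in Theorem~\ref{thm:main} cannot be improved. Call a possibly randomized algorithm \emph{black-box} if it learns about the game only through the estimators returned by the minimization oracle and their complete risk functions. This information determines the objective~\eqref{eq:oracle} for every perturbation. So Algorithm~\ref{alg:one} and the algorithm of~\cite{gupta} are both black-box. The construction below adapts the hidden-coordinate argument of Aguirre and Ostrovskii~\cite{ao} for entropy-smooth optimization.

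\begin{proposition}\label{prop:lower}
For every $T$ there is a distribution over $(6,0)$-Bernstein games on $\Theta=\{0,1\}^d$, with $d=\lceil\log_2(25(T+1)^3)\rceil$, such that the following holds. With probability at least $1/2$, a black-box algorithm that makes $T$ calls to an exact minimization oracle outputs a prior with $r(P)\le R^*-1/(2T+2)$.
\end{proposition}

On these games Theorem~\ref{thm:main} gives $O(\log^2T/T)$. The next statement is a version of the standard obstruction to sparse mixed strategies; see~\cite{ky}.

\begin{proposition}\label{prop:sparse}
If $2^d\ge4T$, there is a $(0,1,2)$-smooth game on $\Theta=\A=\{0,1\}^d$, with $1$-Lipschitz risks, in which every mixture of $T$ deterministic estimators has worst-case risk at least $R^*+1/\sqrt{8T}$.
\end{proposition}

So no bound of the form $\mathrm{poly}(d)\,T^{-c}$ with $c>1/2$ holds for such mixtures under the hypothesis of~\cite{gupta} alone. One must restrict the game, as in Theorem~\ref{thm:main}, or enlarge the class of outputs, as in Theorem~\ref{thm:nonconvex}.

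\section{Finite Gaussian Sequence Model and Linear Regression}\label{sec:apps}
We now revisit the two problems for which~\cite{gupta} prove guarantees. In both, the unknown vector lies in the ball of radius $B$ in $\R^p$, and the loss is squared error. In the sequence model $X\sim\mathcal N(\theta,I_p)$. In regression we see $n$ independent pairs with $X_i\sim\mathcal N(0,I_p)$ and $Y_i\mid X_i\sim\mathcal N(\ip{X_i}\theta,1)$.

Following~\cite[Section 4]{gupta}, we restrict to orthogonally equivariant estimators and to parameters $be_1$ with $b\in[0,B]$. The risk of an equivariant estimator depends only on $\|\theta\|$. The posterior mean under a spherically symmetric prior is equivariant. Hence a pair has the same gap in the reduced game as in the full game, once its prior is spread uniformly over spheres.

The proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:curved} apply to any class of estimators closed under midpoints, so we may use them with $d=1$. For unit-covariance Gaussians whose means are at distance $u$, we have $\|\sqrt p-\sqrt{p'}\|_{L^2}^2=2(1-e^{-u^2/8})\le u^2/4$. This gives $J=1/2$ in the sequence model. Conditioning on the design gives $J=\sqrt n/2$ in regression.

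\begin{corollary}
With exact oracles and in every dimension $p$, the gap of $(\delta_\AVG,P_\AVG)$ is
\[
O\left(\frac{B^2(B+1)^2\log T}T\right)\quad\text{and}\quad O\left(\frac{B^2(B\sqrt n+1)^2\log T}T\right)
\]
in the sequence model and in regression, respectively. Oracle errors enter as in Theorem~\ref{thm:main}.
\end{corollary}

Theorems~5.1 and~6.1 of~\cite{gupta} give $\tilde O(B^2(B+1)/\sqrt T)$ and $\tilde O(B^2(B+1)\sqrt{n/T})$. In units of the trivial bound $B^2$, our bounds are at most the squares of these, up to logarithms. Each round still consists of one-dimensional maximization and a posterior mean.

\section{Discussion}\label{sec:disc}
One extra coordinate of randomness gives FTPL the local second-order behavior usually associated with exponential weights. In statistical games this improves the rate from $T^{-1/2}$ to $T^{-1}$, up to a logarithm, without leaving the optimization-oracle model.

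Three questions remain. First, Proposition~\ref{prop:lower} does not use squared error, and we do not know whether that loss allows a rate faster than $1/T$ with a constant polynomial in $d$. Second, we have analyzed Algorithm~\ref{alg:two} only with exact optimization. Third, our bounds, like~\eqref{eq:old}, count rounds. They do not say how many draws of the perturbation are needed to represent $P_t$ in high dimension.

\appendix
\section{Minimax Estimation with Curved Losses}
We analyze FTPL through its smoothed potential, as in~\cite{alst}. For continuous $F:\Theta\to\R$ and $\xi$ drawn from~\eqref{eq:noise}, define
\[
\psi(\theta)=\Big(\theta,\frac{\|\theta\|^2}{2B}\Big),\qquad
\Phi(F)=\E\max_{\theta\in\Theta}\big\{F(\theta)+\ip\xi{\psi(\theta)}\big\}.
\]
The maximum is convex in $\xi$, and $\psi(\theta)$ is a subgradient for every maximizer $\theta$. A convex function is differentiable almost everywhere, so the maximizer $\theta_F(\xi)$ is almost surely unique. We denote its law by $P_F$.

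Put $K=B^2\Lambda^2$, so that $B/\eta=12K$. The norm $\|\xi\|$ is Gamma distributed with shape $d+1$ and rate $\eta$. Since $\E\xi=0$ and $\|\psi\|\le\sqrt5B/2$,
\begin{equation}\label{eq:range}
\Phi(F)\ge\max_\theta F(\theta),\qquad \Phi(0)\le14(d+1)K.
\end{equation}
Since $\E e^{\eta\|\xi\|/2}=2^{d+1}$, we also have
\begin{equation}\label{eq:tail}
\Pr(\|\xi\|>\lambda_0+u)\le e^{-\eta u/2}/T\qquad(u\ge0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Intermediate Results}
\begin{lemma}[Local Second-Order Bound]\label{lem:key}
Let $F$ be continuous, and let $h$ and $v$ be $(\Lambda,v)$-controlled. Then
\[
\Phi(F+h)\le\Phi(F)+\ip{P_F}{h+v}.
\]
\end{lemma}
\begin{proof}
Fix a probability measure $\mu$ with support $\Theta$ and a temperature $\tau>0$. For $y\in[0,1]$, let
\[
\pi_{y,\xi}(\theta)=Z_{y,\xi}^{-1}\exp\big([F(\theta)+yh(\theta)+\ip\xi{\psi(\theta)}]/\tau\big)
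\]
be a probability density with respect to $\mu$. Let $\Pi_y$ be the measure with density $\E\pi_{y,\xi}$, and let $\varphi(y)=\tau\E\log Z_{y,\xi}$. For fixed $\tau$ all derivatives below are bounded, so we may differentiate under expectations. In particular $\varphi'(y)=\ip{\Pi_y}h$.

Fix $\theta$ and put $u=(\theta,-B)$. Then $\|u\|\le\sqrt2B$, and for all $\theta'$,
\[
\ip u{\psi(\theta)-\psi(\theta')}=\tfrac12\|\theta-\theta'\|^2.
\]
The form of $q$ gives $\E\pi_{y,\xi+tu}(\theta)\le e^{t\eta\|u\|}\E\pi_{y,\xi}(\theta)$ for $t\ge0$, with equality at $t=0$. Comparing derivatives at $t=0$, we get
\begin{equation}\label{eq:dom}
\frac1{2\tau}\E\Big[\pi_{y,\xi}(\theta)\int\|\theta-\theta'\|^2\pi_{y,\xi}(\theta')\,d\mu(\theta')\Big]\le\sqrt2\,\eta B\,\E\pi_{y,\xi}(\theta).
\end{equation}

Now let $g$ be either $h$ or $v$. Given $\xi$, draw $\theta,\theta'$ independently from $\pi_{y,\xi}$. Then
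\begin{align*}
\frac d{dy}\ip{\Pi_y}g
&=\frac1{2\tau}\E\big[(g(\theta)-g(\theta'))(h(\theta)-h(\theta'))\big]\\
&\le\frac{2\Lambda^2}\tau\E\big[v(\theta)\|\theta-\theta'\|^2\big]
\le4\sqrt2\,\eta B\Lambda^2\ip{\Pi_y}v\le\tfrac12\ip{\Pi_y}v.
\end{align*}
The first inequality uses $(\sqrt a+\sqrt b)^2\le2a+2b$ and the symmetry between $\theta$ and $\theta'$. The second is~\eqref{eq:dom} integrated against $v\,d\mu$.

It follows that $y\mapsto\ip{\Pi_y}{h+(1-y)v}$ is non-increasing. Hence $\varphi'(y)\le\ip{\Pi_0}{h+v}$, and so $\varphi(1)\le\varphi(0)+\ip{\Pi_0}{h+v}$. Let $\tau\to0$. By Laplace's principle and dominated convergence, $\varphi(y)\to\Phi(F+yh)$. Since the maximizer is almost surely unique, $\Pi_0\to P_F$ weakly. As $h+v$ is continuous, the claim follows.
\end{proof}

\begin{lemma}[Approximate Maximizers]\label{lem:approx}
Let $F$ be continuous and $\tilde\theta(\xi)\in\Theta$ be measurable. Suppose $\tilde\theta(\xi)$ maximizes $F+\ip\xi\psi$ up to $\gamma$ whenever $\|\xi\|\le\lambda_0$. Then
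\[
\Lambda^2\,\E\|\tilde\theta-\theta_F\|^2\le8K/T+\gamma\log T.
\]
\end{lemma}
\begin{proof}
We may assume $\gamma>0$. Let $\phi(\xi)=\max_\theta\{F(\theta)+\ip\xi{\psi(\theta)}\}$, and let $\bar\phi(y)=\E\phi(\xi+(y,0))$ for $y\in\R^d$. Then
\[
\nabla\bar\phi(y)=\int\theta_F(\xi)\,q(\xi-(y,0))\,d\xi.
\]
Since $\|\nabla q\|\le\eta q$ almost everywhere, $\bar\phi$ has bounded continuous second derivatives, and its Laplacian is at most $\eta B$. So for $g\sim\mathcal N(0,I_d)$ and $c>0$, the heat equation gives
\begin{equation}\label{eq:heat}
\E_\xi\big[\E_g\phi(\xi+(cg,0))-\phi(\xi)\big]\le c^2\eta B/2.
\end{equation}
The bracket is non-negative by Jensen's inequality.

Fix $u>0$, take $c=\gamma/u$, and let $\mathcal E_u$ be the event that $\|\xi\|\le\lambda_0$ and $\|\tilde\theta-\theta_F\|\ge u$. On $\mathcal E_u$, use $\theta_F$ and $\tilde\theta$ as candidates in the shifted maximum. The bracket is then at least
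\[
\E_g\big(c\ip g{\tilde\theta-\theta_F}-\gamma\big)_+\ge\gamma\,\E(g_1-1)_+\ge\gamma/13.
\]
By~\eqref{eq:heat}, $\Pr(\mathcal E_u)\le13\gamma\eta B/(2u^2)\le\gamma/(\Lambda u)^2$. Finally, $\Lambda^2\|\tilde\theta-\theta_F\|^2\le4K$, so~\eqref{eq:tail} yields
\[
\Lambda^2\E\|\tilde\theta-\theta_F\|^2\le\frac{4K}T+\frac{4K}T+\int_{4K/T}^{4K}\frac\gamma x\,dx.\qedhere
\]
\end{proof}

\subsubsection{Main Argument}
Let $F_0(\theta)=\lambda_0\|\theta\|^2/(2B)$ and $F_t=F_0+\sum_{i\le t}R(\delta_i,\cdot)$. Let $\tilde\theta_t(\xi)$ be the oracle's answer in round $t$, so that $P_t$ is its law. The objective passed to the oracle exceeds $F_{t-1}+\ip\xi\psi$ by a function with values in $[0,\frac B2(\|\xi\|-\lambda_0)_+]$. So $\tilde\theta_t$ maximizes $F_{t-1}+\ip\xi\psi$ up to
\[
\alpha+\beta\sqrt d\,\|\xi\|+\tfrac B2(\|\xi\|-\lambda_0)_+.
\]
This error is at most $\gamma$ when $\|\xi\|\le\lambda_0$. By~\eqref{eq:tail} and $\E\|\xi\|\le\lambda_0$, its mean is at most $\gamma+12K/T$.

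Fix any $\delta\in\mathcal D$ and write $g=R(\delta,\cdot)$. Using $\tilde\theta_{t+1}$ as a candidate in $\Phi(F_t-g)$ gives
\begin{equation}\label{eq:step1}
\Phi(F_t)\le\Phi(F_t-g)+R(\delta,P_{t+1})+\gamma+12K/T.
\end{equation}
Let $h=R(\delta_t,\cdot)-g$, and let $v$ be given by the Bernstein condition for $(\delta_t,\delta)$. Since $F_t-g=F_{t-1}+h$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:step2}
\Phi(F_t-g)\le\Phi(F_{t-1})+\ip{P_{F_{t-1}}}{h+v}.
\end{equation}

We now replace $P_{F_{t-1}}$ by $P_t$. For $\theta,\tilde\theta\in\Theta$, put $e=\Lambda\|\theta-\tilde\theta\|$ and $w=v(\tilde\theta)^{1/2}$. Because $v$ is controlled, $\sqrt{v(\theta)}\le w+e$. Hence
\[
(h+v)(\theta)\le(h+v)(\tilde\theta)+2e(2w+e)\le(h+2v)(\tilde\theta)+6e^2.
\]
Take $\theta=\theta_{F_{t-1}}(\xi)$ and $\tilde\theta=\tilde\theta_t(\xi)$, and apply Lemma~\ref{lem:approx}:
\begin{equation}\label{eq:step3}
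\ip{P_{F_{t-1}}}{h+v}\le\ip{P_t}{h+2v}+48K/T+6\gamma\log T.
\end{equation}
By~\eqref{eq:bern} and the guarantee of the minimization oracle,
\begin{equation}\label{eq:step4}
\ip{P_t}{h+2v}\le2\big(R(\delta_t,P_t)-r(P_t)\big)+2\zeta\le2\alpha'+2\zeta.
\end{equation}

Combine~\eqref{eq:step1}--\eqref{eq:step4} and average over $t=1,\dots,T$:
\[
\frac{\Phi(F_T)-\Phi(F_0)}T\le R(\delta,P_\AVG)+\frac{60K}T+2\alpha'+2\zeta+(1+6\log T)\gamma.
\]
By~\eqref{eq:range} and $F_0\ge0$, we have $\Phi(F_T)\ge T\sup_\theta R(\delta_\RND,\theta)$. Moreover,
\[
\Phi(F_0)\le\lambda_0B/2+14(d+1)K=\big(26(d+1)+12\log T\big)K.
\]
Taking the infimum over $\delta$ proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:curved}}
\begin{lemma}\label{lem:hell}
In a $(J,G,H)$-smooth game, let $b(x)\ge0$ be bounded and measurable, and let $w(\theta)=\E_\theta b(X)^2$. Suppose measurable functions $\phi_\theta(x)$ satisfy $|\phi_\theta|\le c_1b$ and $|\phi_\theta-\phi_{\theta'}|\le c_2\|\theta-\theta'\|b$. Then $\theta\mapsto\E_\theta\phi_\theta(X)$ is $(c_1J+c_2,w)$-controlled.
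\end{lemma}
\begin{proof}
The function $w$ is continuous because $\theta\mapsto p_\theta$ is continuous in $L^1(\nu)$. We have
\[
|\E_\theta\phi_\theta-\E_{\theta'}\phi_{\theta'}|\le c_1\int b\,(\sqrt{p_\theta}+\sqrt{p_{\theta'}})\,|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\,d\nu+c_2\|\theta-\theta'\|\,\E_{\theta'}b.
\]
Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

Given $\delta,\delta'$, take $b=\|\delta-\delta'\|$ and $v=mw$. Apply Lemma~\ref{lem:hell} with $(c_1,c_2)=(G,H)$ to two functions: $M(\delta(x),\theta)-M(\delta'(x),\theta)$, and $mb(x)^2$. The second is admissible because $mb^2\le2mBb\le Gb$. So $R(\delta,\cdot)-R(\delta',\cdot)$ and $v$ are $(S/\sqrt m,v)$-controlled. Integrating the midpoint inequality and using $R(\frac{\delta+\delta'}2,P)\ge r(P)$ gives~\eqref{eq:bern}.\qed

\section{Minimax Estimation with Non-Convex Losses}
\subsection{Proof of Theorem~\ref{thm:nonconvex}}
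\subsubsection{Intermediate Results}
For measurable maps $a,a':\R^k\to\A$, let $W(a,a')$ be the supremum of $\E[\phi(a(z))-\phi(a'(z))]$ over $1$-Lipschitz $\phi$. Define
\[
b(a,a')=\max\big\{G\,W(a,a'),\ |\E\ip z{a(z)-a'(z)}|\big\}.
\]
Note that $ksB=Q$ and $GB\le Q$. Hence $|\E\ip z{a(z)}|\le Q$ and $b(a,a')\le2Q$.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Let $c:\A\to\R$ be continuous, and let $a(z)$ minimize $c+\ip z\cdot$. For any measurable $a'$,
\[
\Delta:=\E\big[c(a'(z))+\ip z{a'(z)}-c(a(z))-\ip z{a(z)}\big]\ge\frac{b(a,a')^2}{8Q}.
\]
\end{lemma}
\begin{proof}
We bound the two terms of $b(a,a')$ in turn. Write $V(c)=\E\min_{a\in\A}\{c(a)+\ip za\}$, and let $\phi$ be $\ell$-Lipschitz. As in Lemma~\ref{lem:key}, take a probability measure $\mu$ with support $\A$ and set
\[
\varphi(y)=-\tau\E\log\int e^{-(c+y\phi+\ip z\cdot)/\tau}d\mu.
\]
Let $\bar a(z)$ and $\Sigma(z)$ be the mean and covariance of the associated Gibbs measure. The variance of $\phi$ under this measure is at most $\ell^2\operatorname{tr}\Sigma$, and the Jacobian of $\bar a$ is $-\Sigma/\tau$. Gaussian integration by parts gives
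\[
-\varphi''(y)\le\frac{\ell^2}\tau\E\operatorname{tr}\Sigma=-\frac{\ell^2}{s^2}\E\ip z{\bar a(z)}\le\frac{\ell^2\sqrt kB}s=\frac{\ell^2Q}{G^2}.
\]
Apply Taylor's theorem on $[0,1]$ and let $\tau\to0$. This gives the first inequality in
\[
V(c)+\E\phi(a(z))-\frac{\ell^2Q}{2G^2}\le V(c+\phi)\le V(c)+\Delta+\E\phi(a'(z)).
\]
The second uses $a'$ as a candidate. So $\Delta\ge\ell W(a,a')-\ell^2Q/(2G^2)$ for every $\ell\ge0$, and therefore $\Delta\ge G^2W(a,a')^2/(2Q)$.

Next let $g(y)=\E\min_{a\in\A}\{c(a)+y\ip za\}$ for $y\in[1/2,3/2]$. By the envelope theorem,
\[
g'(y)=\E\ip z{a(yz)}=\frac1y\int\ip w{a(w)}\,n_y(w)\,dw,
\]
where $n_y$ is the density of $\mathcal N(0,y^2s^2I_k)$. Differentiating $n_y/y$ in $y$, we get
\[
|g''(y)|=\frac1y\Big|\E\Big[\ip z{a(yz)}\Big(\frac{\|z\|^2}{s^2}-k-1\Big)\Big]\Big|\le2\sqrt k\,sB\sqrt{2k+1}\le4Q.
\]
Put $\omega=\E\ip z{a(z)}=g'(1)$ and $\omega'=\E\ip z{a'(z)}$. As before,
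\[
(y-1)\omega-2Q(y-1)^2\le g(y)-g(1)\le\Delta+(y-1)\omega'.
\]
The choice $y-1=(\omega-\omega')/(4Q)$ lies in $[-1/2,1/2]$ and gives $\Delta\ge(\omega-\omega')^2/(8Q)$.
\end{proof}

\subsubsection{Main Argument}
We construct a quantity that does not increase from one round to the next. Let
\begin{gather*}
F_t=\sum_{i=1}^tf_i,\qquad U_t=F_{t-1}+f_{t-1}-\Omega_{t-1},\qquad\kappa_t=\E\ip\xi{\psi(\theta_{U_t}(\xi))},\\
b_t(x)=b\big(\delta_t(x,\cdot),\delta_{t+1}(x,\cdot)\big),\qquad v_t(\theta)=\frac{\E_\theta b_t(X)^2}{16Q},\qquad
\Gamma_t=\sum_{i=1}^t\ip{P_i}{f_t}+\ip{P_t}{\Omega_t}.
\end{gather*}
Then $P_t=P_{U_t}$ and $\Phi(U_t)=\kappa_t+\ip{P_t}{U_t}$. Also, $\Gamma_t$ is the expected optimal value of the statistician's problem in round $t$. Fix $1\le t<T$.

\paragraph{The Statistician's Step.}
Where $m_t(x)>0$, apply Lemma~\ref{lem:growth} with $c=C_t(x,\cdot)/m_t(x)$ and $a'=\delta_{t+1}(x,\cdot)$, and multiply by $m_t(x)$. Where $m_t(x)=0$, use only the optimality in~\eqref{eq:pointwise}. Integrating over $x$ gives
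\[
\sum_{i=1}^t\ip{P_i}{f_{t+1}}+\ip{P_t}{\Omega_{t+1}}\ge\Gamma_t+2\ip{P_t}{v_t}.
\]
Equivalently,
\begin{equation}\label{eq:stat}
\Gamma_{t+1}-\Gamma_t\ge\ip{P_{t+1}}{f_{t+1}+\Omega_{t+1}}+\ip{P_t}{2v_t-\Omega_{t+1}}.
\end{equation}

\paragraph{Nature's Step.}
Let
\[
h=f_t-f_{t-1}-\Omega_{t+1}+\Omega_{t-1}+v_t,\qquad v=v_{t-1}+v_t,\qquad \bar b=(b_{t-1}^2+b_t^2)^{1/2}.
\]
Averaging over $z$ first, we can write $h(\theta)=\E_\theta\phi_\theta(X)$, where
\[
|\phi_\theta|\le b_{t-1}+(b_{t-1}+b_t)+\frac{b_t^2}{16Q}\le3\bar b,\qquad
|\phi_\theta-\phi_{\theta'}|\le\frac HG\|\theta-\theta'\|\,\bar b.
\]
Also $v(\theta)=\E_\theta[\bar b^2/(16Q)]$, and $\bar b^2/(16Q)\le\bar b$. By Lemma~\ref{lem:hell}, both $h$ and $v$ are $(3S/G,\,16Qv)$-controlled. Since $\Lambda=12S\sqrt Q/G$, they are $(\Lambda,v)$-controlled.

Note that $U_t+h=F_t-\Omega_{t+1}+v_t$. We bound $\Phi(U_t+h)$ from below with the candidate $\theta_{U_{t+1}}$, and from above with Lemma~\ref{lem:key}:
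\begin{equation}\label{eq:nature}
\kappa_{t+1}+\ip{P_{t+1}}{F_t-\Omega_{t+1}+v_t}\le\Phi(U_t+h)\le\kappa_t+\ip{P_t}{F_t-\Omega_{t+1}+v_{t-1}+2v_t}.
\end{equation}

\paragraph{Combining the Steps.}
Define
\[
E_t=\kappa_t+\ip{P_t}{F_t+v_{t-1}}-\Gamma_t.
\]
Using~\eqref{eq:stat} and then~\eqref{eq:nature},
\[
E_{t+1}\le\kappa_{t+1}+\ip{P_{t+1}}{F_t-\Omega_{t+1}+v_t}+\ip{P_t}{\Omega_{t+1}-2v_t}-\Gamma_t\le E_t.
\]
Hence $E_T\le E_1$. Since $\kappa_1\le\Phi(0)$, $v_0\le Q/4$ and $|\Omega_1|\le Q$, the bound~\eqref{eq:range} gives
\[
E_1=\kappa_1+\ip{P_1}{v_0-\Omega_1}\le14(d+1)K+2Q.
\]
For the last round, $|F_T-U_T|=|f_T-f_{T-1}+\Omega_{T-1}|\le3Q$. By~\eqref{eq:range} again,
\[
E_T\ge\Phi(U_T)-3Q-\Gamma_T\ge\max_\theta F_T(\theta)-6Q-\Gamma_T.
\]
Any fixed $\delta\in\mathcal D$ is a candidate in the statistician's problem, and $\E z=0$. So $\Gamma_T\le T\,r(P_\AVG)$. Together these bounds give
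\[
T\cdot\gap(\delta_\RND,P_\AVG)\le14(d+1)K+8Q,
\]
which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:bits}}
Cut a cube of side $D$ containing $\Theta$ into cells of side at most $1/(dLT)$, and choose one point of $\Theta$ from each cell that meets it. Do the same for $\A$. This gives nets with at most $(1+dDLT)^d$ points, which can be labeled by the binary digits of their cells.

Distinct labels are at distance at least $2$. Hence the labeled game is $(1,1,1)$-smooth, with both dimensions equal to $N$ and $B=\sqrt N$. Theorem~\ref{thm:nonconvex} bounds its gap by $O(N^{13/4}/T)$. Returning to the original game raises the worst-case risk by at most $1/T$, because risks are Lipschitz. It lowers the Bayes risk by at most $1/T$, because any estimator can be rounded to the net of $\A$ at that cost.\qed

\section{Lower Bounds}
In both constructions the sample space is a single point, so a deterministic estimator is an action.

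\subsection{Proof of Proposition~\ref{prop:lower}}
Let $n=T+1$ and $c=1/(4n^2)$. Draw $\theta_1,\dots,\theta_n$ from $\{0,1\}^d$ uniformly without replacement. Let $\A$ be the probability simplex in $\R^n$. Put $y_a(\theta_j)=a_j$, and $y_a(\theta)=0$ at all other points. The loss is
\[
M(a,\theta)=y_a(\theta)+y_a(\theta)^2+c\sum_{j=1}^nj\,a_j.
\]

\paragraph{The Bernstein Condition.}
Given $a,a'$, let $v=(y_a-y_{a'})^2/4$. This is exactly the midpoint gap of $M$, so~\eqref{eq:bern} holds with $\zeta=0$. Up to a constant that does not depend on $\theta$, the difference $M(a,\cdot)-M(a',\cdot)$ is at most $3|y_a-y_{a'}|=6\sqrt v$ in absolute value. Also $0\le v\le\sqrt v$. Distinct points of $\Theta$ are at distance at least $1$, so both functions are $(6,v)$-controlled. The uniform prior on $\theta_1,\dots,\theta_n$ shows that $R^*\ge1/n$.

\paragraph{Hiding the Points.}
Suppose $P(\theta_t)<c/3$. Moving mass $u>0$ from a coordinate $j>t$ to coordinate $t$ changes $R(a,P)$ by at most $3P(\theta_t)u-cu<0$. So every Bayes action for $P$ is supported on the first $t$ coordinates. We let the oracle return the Bayes action of least Euclidean norm.

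Consider a modified run in which the $t$-th query $P^{(t)}$ is answered by the least-norm minimizer among actions supported on the first $t$ coordinates. Given the query, this answer and its risk function depend only on $\theta_1,\dots,\theta_t$. Write $P^{(n)}$ for the output prior. By induction, each $P^{(t)}$ depends only on $\theta_1,\dots,\theta_{t-1}$ and the algorithm's randomness. Hence $\E P^{(t)}(\theta_t)\le1/(2^d-n)$. By Markov's inequality and a union bound,
\[
\Pr\big(P^{(t)}(\theta_t)\ge c/3\text{ for some }t\le n\big)\le\frac{12n^3}{2^d-n}\le\frac12.
\]
Outside this event, the modified run and the true run coincide. The $n$-th vertex of the simplex then shows that
\[
r(P^{(n)})\le2P^{(n)}(\theta_n)+cn\le c(n+1)\le\frac1{2n}\le R^*-\frac1{2n},
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
Write $\theta=(\theta_1,\bar\theta)$ and $a=(a_1,\bar a)$, with $\bar\theta,\bar a\in\{0,1\}^{d-1}$. Let $M(a,\theta)=\frac12$ if $\bar\theta=0$, and otherwise let
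\[
M(a,\theta)=\tfrac12+\tfrac12(-1)^{\theta_1+\ip{\bar a}{\bar\theta}}.
\]
The loss lies in $[0,1]$ and distinct points are at distance at least $1$. So the game is $(0,1,2)$-smooth, with $1$-Lipschitz risks. A uniformly random action has risk $1/2$ everywhere, and every action has risk $1/2$ when $\bar\theta=0$. Hence $R^*=1/2$.

Let $\mu$ be the law of $\bar a$ under a mixture of $T$ actions, and let $\hat\mu(\bar\theta)=\E_\mu(-1)^{\ip{\bar a}{\bar\theta}}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{\bar\theta}\hat\mu(\bar\theta)^2=2^{d-1}\sum_{\bar a}\mu(\bar a)^2\ge\frac{2^{d-1}}T.
\]
Since $\hat\mu(0)=1$, some $\bar\theta\ne0$ satisfies $\hat\mu(\bar\theta)^2\ge1/T-2^{1-d}\ge1/(2T)$. For one of the two values of $\theta_1$, the risk at $(\theta_1,\bar\theta)$ is $\frac12+\frac12|\hat\mu(\bar\theta)|\ge R^*+1/\sqrt{8T}$.\qed

\end{document}
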